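# A Sharp Threshold for Zero-Action Identification of Decoupled Dynamics under Gaussian Transition Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intervention-Aware Dynamics Decoupling (IADD) splits a transition into an intervention and an action-free evolution, and uses a zero action to identify the state between them. Its guarantee requires an injective evolution map, which excludes every nondegenerate Gaussian transition model. We determine how far the guarantee extends to such models.

Consider $d$ state coordinates, $d$ independent latent coordinates, and $m$ actions, including the zero action. Assume that interventions are invertible, that the evolution is invertible in its latent argument, and that one action is uniformly noisier than the zero action. We prove that the post-intervention state of a Baire-generic Gaussian model is identifiable among all models with these invertibility properties, including nonlinear ones, if and only if
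$$(m-2)(d-3)>2.$$
Three actions therefore suffice when $d\ge6$, and no number suffices when $d\le3$. With finitely many actions and one additional latent coordinate, every smoothly invertible anchored intervention fits the transitions exactly.

The main tool is a rigidity theorem. If two members of a Gaussian family have an invertible covariance difference, then a diffeomorphism can give all members independent coordinates only if a linear map can.

## I. Introduction

Model-based reinforcement learning benefits from separating what an action does from what the environment would have done anyway. Liang et al. [1] make this separation explicit. In their model, an action produces a post-intervention state together with independent latent variables, and an action-free mechanism maps both to the next state. The zero action leaves the state unchanged in the first stage. Their Theorem 1 identifies the post-intervention state wherever zero-action data provide coverage, provided that the second stage is injective.

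Injectivity means that the next state reveals the post-intervention state exactly. Consider a coasting car subject to random gusts. Two slightly different initial velocities give overlapping distributions of next states, so injectivity already fails. It is natural to ask whether this assumption is only a convenience of the proof.

Without injectivity, the latent variables can absorb the effect of an action on the mean of the next state. One restriction remains: state-action pairs with the same post-intervention state must share a coordinate system in which their next states have independent components. A rival model can regroup the state-action pairs, but it must supply such a coordinate system, possibly nonlinear, for each new group. We determine when this is possible for Gaussian transitions.

We make three contributions:

1. We show that nonlinear coordinates do no better than linear ones at making a Gaussian family simultaneously independent, provided that one covariance difference is invertible (Theorem 1). This describes the compatible interventions exactly.
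2. For invertible models with $d$ latent coordinates and one uniformly noisier action, we prove the threshold $(m-2)(d-3)>2$ for generic identification, with counterexamples for every other pair $(m,d)$ (Theorem 2). For continuous actions the threshold is $d\ge4$ (Theorem 3).
3. For finitely many actions and Gaussian transitions, we show that with $d+1$ latent coordinates the data rule out no smoothly invertible anchored intervention (Theorem 4).

The negative results hold even when the entire transition kernel is known, so additional zero-action data cannot overcome them.

## II. Related Work

The closest result is Theorem 1 of [1], whose hypothesis fails for every model studied here. Zhang et al. [2] identify a controlled world model with linear Gaussian latent dynamics and invertible observations. Their targets are the state representation and the conditional mean, rather than a stage inside the transition.

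Our analysis also relates to nonlinear independent component analysis (ICA). A single positive smooth density can always be transformed to a product, by the construction of Darmois and Rosenblatt [3], [4]. Auxiliary-variable methods establish uniqueness of the components under rank conditions that need a number of contexts growing with $d$, such as $2d+1$ in [5] and in Theorem 2 of [1]. Montagna and Locatello [6] need only three environments, under a triangular Jacobian and further conditions. These results start from contexts known to share a mixing function. Here that grouping is the unknown, so we need a criterion for the *existence* of a common mixing function.

Identification through changing covariances is classical for linear models [7], [8]. Our extension to nonlinear maps follows the tradition of studying convolution factors through analytic transforms [9], including Lévy's work on the Wishart law [10]. Separating a determinant's singularities from those of an exponential factor also appears in proofs of Craig's theorem [11]. Our last algebraic step is due to Motzkin and Taussky [12].

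## III. Background

The state space is $\mathbb R^d$. Unless stated otherwise, the actions are $\mathcal A=\{0,\dots,m-1\}$ with $m\ge2$, and $0$ is the zero action. An *anchored model* is
$$
s'=F(g_a(s),z),\qquad z\sim\prod_{j=1}^{d_l}q_j(\cdot\mid s,a),\qquad g_0=\mathrm{id}.\tag{1}
$$
In the notation of [1], $g=p_{\mathrm{act},o}$, $z=\tilde s_{t,l}$, and $F=p_{\mathrm{env}}$.

Assumption A1 of [1] makes $F$ injective jointly in its two arguments. The zero-action transition laws at distinct states are then carried by disjoint sets, which is impossible if they have positive densities. We therefore require invertibility only in the latent argument. An anchored model is *admissible* if $d_l=d$ and:

- **R1 (Invertible interventions):** Each $g_a$ is a homeomorphism of $\mathbb R^d$.
- **R2 (Conditional invertibility):** Each $F(x,\cdot)$ is a $C^1$ diffeomorphism of $\mathbb R^d$.

The latent marginals and the dependence of $F$ on $x$ are unrestricted. The value $d_l=d$ is the smallest for which a $C^1$ map $F(x,\cdot)$ can produce a density.

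A *Gaussian model* is an admissible model with
$$
F(x,z)=f(x)+B(x)z,\qquad z\sim\mathcal N(\nu_a(x),D_a(x)),\qquad x=g_a(s).\tag{2}
$$
Here all functions are smooth, $g_a$ is a diffeomorphism, $B$ is invertible, and $D_a$ is positive diagonal. Its *noise field* is $\vartheta=(B,D_0,\dots,D_{m-1})$. Its transition covariance is $C_a(g_a(s))$, where $C_a=BD_aB^\top$. For a fixed $\sigma>0$, we assume:

- **V (One action adds noise):** $C_0(x)\prec\sigma^2I\prec C_1(x)$ for all $x$.

Let $\Theta$ be the open set of values of $\vartheta$ satisfying V. We give $C^\infty(\mathbb R^d,\Theta)$ the Whitney topology. A property is *generic* if it holds on a residual set, meaning a set that contains a countable intersection of dense open sets. Residual sets are dense [13, Ch. II, §3].

An intervention $\bar g$ is *compatible* with a transition kernel if some admissible model with intervention $\bar g$ induces that kernel. A model is *identifiable* if its own intervention is the only one compatible with its kernel.

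Matrices $\Sigma_i$ are *jointly diagonalizable* if one invertible $W$ makes every $W\Sigma_iW^\top$ diagonal. Any two positive definite matrices have this property.

## IV. Methodology

### A. Reducing Nonlinear Rivals to Linear Algebra

We first determine which Gaussian laws can share a post-intervention state.

**Theorem 1 (Rigidity of simultaneous independence).** *Let $P_i=\mathcal N(\mu_i,\Sigma_i)$ be a family of nondegenerate Gaussians on $\mathbb R^d$, including members $P_0,P_1$ with $\Sigma_1-\Sigma_0$ invertible. The following are equivalent:*

1. *There are a $C^1$ diffeomorphism $\Phi$ of $\mathbb R^d$ and product measures $Q_i$ such that $P_i=\Phi_\#Q_i$ for all $i$.*
2. *The $\Sigma_i$ are jointly diagonalizable.*

For example, take $\Sigma_0=I$, $\Sigma_1=\operatorname{diag}(2,\dots,d+1)$, and any nondiagonal $\Sigma_2$. Whatever the means, no diffeomorphism makes these three laws products simultaneously. The proof, given in Appendix A, is global. It continues the logarithmic derivatives of the component Laplace transforms to all complex arguments and compares their residues.

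**Corollary 1 (The compatible interventions).** *Consider a nondegenerate kernel $\mathcal N(\mu(s,a),\Sigma(s,a))$ with any action set, and homeomorphisms $\bar g_a$ with $\bar g_0=\mathrm{id}$. Then $\bar g$ is compatible if*
$$
\{\Sigma(\bar g_a^{-1}(x),a):a\in\mathcal A\}\ \text{ is jointly diagonalizable for every }x.\tag{3}
$$
*If $\Sigma(s,1)-\Sigma(s',0)$ is invertible for all $s,s'$, then (3) is also necessary.*

The mean $\mu$ does not appear in (3). Under these conditions, the conditional mean, which is the target of a squared prediction loss, places no restriction on the intervention.

### B. Counting Actions and State Dimensions

We next decide when (3) forces $\bar g=g$.

**Theorem 2 (Sharp identification threshold).** *Consider Gaussian models satisfying V, with $d\ge1$ and $m\ge2$. Each set of noise fields below works for all choices of $g,f,\nu$.*

- *(a) If $(m-2)(d-3)>2$, the model is identifiable for a residual set of noise fields.*
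- *(b) If $(m-2)(d-3)<2$, it is not identifiable for a dense open set of noise fields.*
- *(c) If $(m-2)(d-3)=2$, it is not identifiable for a nonempty open set of noise fields.*

*In (b) and (c), the rival can itself be a Gaussian model satisfying V. In particular, identifiability is generic if and only if $(m-2)(d-3)>2$.*

| State dimension $d$ | $1,2,3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|
| Fewest actions for generic identification | none suffice | $5$ | $4$ | $3$ |

The threshold reflects a count. At each $x$, a rival chooses one state for each nonzero action, which gives $(m-1)d$ unknowns. Each covariance after the first two imposes $d(d-1)/2$ constraints. Appendix B shows that the count is exact, including for rivals that regroup only some of the actions.

The benchmarks in [1] have continuous actions. For $\mathcal A=[-1,1]^k$, we keep the label $1$ for a fixed nonzero action satisfying V. We take the functions in (2) to be smooth in the action as well, and use the Whitney topology over $\mathbb R^d\times\mathcal A$. We also require admissible interventions to be continuous in $a$.

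**Theorem 3 (Continuous actions).** *In this setting, if $d\ge4$, the model is identifiable for a residual set of noise fields. If $d\le3$, it is not identifiable for a nonempty open set of noise fields.*

The proof is in Appendix C.

### C. Adding One Latent Coordinate

The positive results use a latent block of minimal size. For finitely many actions, this restriction cannot be relaxed.

**Theorem 4 (One extra coordinate removes all identification).** *Let $\mathcal A$ be finite, and let the kernel be nondegenerate Gaussian with mean and covariance smooth in $s$. Let $\bar g_a$ be any smooth diffeomorphisms with $\bar g_0=\mathrm{id}$. Then the kernel is induced by an anchored model with intervention $\bar g$ and $d_l=d+1$. Its latent densities are smooth and positive, its evolution $\bar F(x,t,z)$ is smooth, and each $\bar F(x,t,\cdot)$ is a diffeomorphism of $\mathbb R^d$.*

Assumption V is not needed here. The latent densities satisfy the regularity condition B1 of [1], so the extra coordinate cannot simply store the action label. Appendix D instead constructs overlapping latent laws that reproduce the kernel exactly. Larger values of $d_l$ follow by adding unused coordinates.

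## V. Application to the Controlled Study

The synthetic experiment in [1] has two state coordinates and two latent coordinates. Its training transitions are
$$
s'=F_0(g_a(s))+\mathcal N(0,0.02^2I),\qquad g_a(s)=s+(0,\,0.8\tanh a),
$$
where $F_0$ is the flow of a damped oscillator. The covariance is constant, so every anchored family of homeomorphisms satisfies (3).

For instance, reverse the effect of the action by setting $\bar g_a(s)=s-(0,0.8\tanh a)$, and take
$$
\bar F(x,z)=F_0(x)+z,\qquad z\sim\mathcal N\big(F_0(g_a(s))-F_0(\bar g_a(s)),\,0.02^2I\big).
$$
This model obeys the anchor and has the same likelihood as the truth at every zero-action ratio. The recovery reported in that experiment must therefore depend on something beyond the anchored model class, such as the architecture or the optimizer.

## VI. Conclusion

For Gaussian transitions satisfying V, the zero-action anchor identifies an admissible intervention only through the noise covariances. It does so generically exactly when $(m-2)(d-3)>2$. With finitely many actions, one additional latent coordinate removes the guarantee entirely.

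These are population results about the observable intermediate state. They make no claim about estimation rates or recovery of the latent coordinates. We do not know whether Theorem 1 holds without an invertible covariance difference. That hypothesis is the only reason for assuming V.

## Appendix A: Proof of Theorem 1 and Corollary 1

For $\Omega\subset\mathbb R^n$, write $T(\Omega)=\Omega+i\mathbb R^n$. We use two classical facts.

- **F1.** If $\Omega$ is open and connected, every meromorphic function on $T(\Omega)$ extends meromorphically to $T(\operatorname{conv}\Omega)$. This combines Bochner's tube theorem [14] with the extension of meromorphic functions to the envelope of holomorphy [15].
- **F2.** The smooth locus of an irreducible algebraic hypersurface $\Gamma\subset\mathbb C^n$ is connected and dense in $\Gamma$. It remains so after a proper analytic subset is removed. A polynomial that is nonconstant on $\Gamma$ omits only finitely many values there [16].

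We also use an elementary observation.

- **F3.** A convex set containing $\{\theta:u\cdot\theta<r\}$ and a point $p$ contains $\{\theta:u\cdot\theta<u\cdot p\}$.

*Proof of Theorem 1.* Statement 2 implies statement 1 by taking $\Phi=W^{-1}$.

For the converse, change coordinates affinely so that $P_0=\mathcal N(0,I)$. Then
$$
\ell_i(y):=\log\frac{dP_i}{dP_0}(y)=\tfrac12y^\top A_iy+b_i^\top y+\kappa_i,\qquad A_i=I-\Sigma_i^{-1},
$$
and $A_1$ is invertible. It suffices to prove that the $A_i$ commute, so we may restrict to a finite subfamily $P_0,\dots,P_n$. For $\theta\in\mathbb R^n$, write $\ell_\theta$, $A(\theta)$, $b(\theta)$, $\kappa(\theta)$ for the linear combinations with coefficients $\theta$. Put $\Delta(\theta)=\det(I-A(\theta))$.

**Step 1: Factorization.** Each $Q_i$ is a product measure with a positive continuous density. Its log density is therefore a sum of functions of single coordinates. Jacobians cancel in likelihood ratios, so
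$$
\ell_\theta(\Phi(z))=\sum_{j=1}^d\theta\cdot\gamma_j(z_j)\tag{4}
$$
for some $C^1$ curves $\gamma_j:\mathbb R\to\mathbb R^n$.

Define $M_j(\theta)=\mathbb E_{Q_0}e^{\theta\cdot\gamma_j(z_j)}$. On a small ball $|\theta|\le\varepsilon$, independence and Gaussian integration give
$$
\prod_jM_j(\theta)=\Delta(\theta)^{-1/2}e^{R(\theta)},\qquad R=\tfrac12b^\top(I-A)^{-1}b+\kappa.\tag{5}
$$
In particular, each $M_j$ is finite on this ball. The function $R$ is rational, with poles only in $\{\Delta=0\}$.

**Step 2: Each factor converges on a half-space.** Since $A_1$ is invertible, $A(\theta)$ is invertible for a dense set of $\theta$. Fix such a $\theta$. Then $\ell_\theta\circ\Phi$ has exactly one critical point $z^*$. By (4), each $\theta\cdot\gamma_j$ has exactly one critical point, namely $z_j^*$.

With $J=D\Phi(z^*)$, we have
$$
\ell_\theta(\Phi(z^*+v))-\ell_\theta(\Phi(z^*))=\tfrac12v^\top J^\top A(\theta)Jv+o(|v|^2).
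$$
The left side is additive across coordinates, so the invertible matrix $J^\top A(\theta)J$ is diagonal. Its diagonal entries are nonzero, so $z_j^*$ is a strict local extremum of $\theta\cdot\gamma_j$. As the only critical point on the line, it is a global extremum.

Consequently, the convex cone
$$\mathcal K_j=\{\theta:\sup_t\theta\cdot\gamma_j(t)<\infty\}$$
contains $\theta$ or $-\theta$ for a dense set of $\theta$. If $\mathcal K_j\ne\mathbb R^n$, it lies in a half-space $\{u_j\cdot\theta\le0\}$ with $|u_j|=1$. It is then dense in $\{u_j\cdot\theta<0\}$, and by convexity it contains this open half-space. If $\mathcal K_j=\mathbb R^n$, choose any unit vector $u_j$.

The set on which $M_j$ is finite is convex and contains both $\mathcal K_j$ and $\varepsilon u_j$. By F3, $M_j$ is finite on $\{u_j\cdot\theta<\varepsilon\}$. It is therefore holomorphic on the tube over this half-space.

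Multiply together the factors that have the same $u_j$. This gives functions $\widetilde M_c$ with *distinct* unit vectors $u_c$. Each is holomorphic on $T_c=T(\{u_c\cdot\theta<\varepsilon\})$ and equals $1$ at the origin.

**Step 3: The logarithmic derivatives extend to $\mathbb C^n$.** The forms $\omega_c=d\widetilde M_c/\widetilde M_c$ are meromorphic on $T_c$. Near the origin, (5) gives
$$
\sum_c\omega_c=\omega:=-\frac{d\Delta}{2\Delta}+dR.\tag{6}
$$
Let $r_c\in[\varepsilon,\infty]$ be maximal such that $\omega_c$ extends meromorphically to $T(H_c)$, where $H_c=\{u_c\cdot\theta<r_c\}$.

Suppose that some $r_c$ is finite, and choose $c$ for which it is smallest. The unit vectors are distinct, so the point $r_cu_c$ lies in the open convex set
$$\Omega=\bigcap_{c'\ne c}H_{c'},$$
where an empty intersection means $\mathbb R^n$. The form $\omega-\sum_{c'\ne c}\omega_{c'}$ is meromorphic on $T(\Omega)$. By (6) and the identity theorem, it agrees with $\omega_c$ on the connected set $T(H_c\cap\Omega)$.

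Thus $\omega_c$ extends to $T(H_c\cup\Omega)$. Applying F1 to its coefficients extends it to the tube over the convex hull. Since $\Omega$ contains $r'u_c$ for some $r'>r_c$, F3 shows that this hull contains $\{u_c\cdot\theta<r'\}$. This contradicts maximality.

Every $\omega_c$ is therefore meromorphic on $\mathbb C^n$. By the identity theorem, each is closed and (6) holds globally.

**Step 4: The determinant splits into affine factors.** Take an irreducible factor of $\Delta$, with multiplicity $e\ge1$ and zero set $\Gamma$. Let $\Gamma'$ consist of the smooth points of $\Gamma$ that lie on no other component of $\{\Delta=0\}$ or of the polar sets of the $\omega_c$. By F2, $\Gamma'$ is connected and dense in $\Gamma$.

At a point of $\Gamma'$, integrate around a small positively oriented circle in a complex line transverse to $\Gamma$, and put
$$\rho_c=\frac1{2\pi i}\oint\omega_c.$$
Since $\omega_c$ is closed, $\rho_c$ is locally constant on $\Gamma'$, and hence constant. The exact form $dR$ integrates to zero, so (6) gives
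$$\sum_c\rho_c=-e/2<0.\tag{7}$$

If $u_c\cdot\theta$ is nonconstant on $\Gamma$, then F2 shows that $\Gamma$, and hence $\Gamma'$, meets $T_c$. There $\omega_c$ is the logarithmic derivative of a holomorphic function, so $\rho_c\ge0$ by the argument principle. By (7), this cannot hold for every $c$. Some $u_c\cdot\theta$ is therefore constant on $\Gamma$, which means that $\Gamma$ is a hyperplane.

Since $\Delta(0)=1$, it follows that
$$\Delta(\theta)=\prod_{k=1}^d(1-\lambda_k(\theta))$$
for linear forms $\lambda_k$, some possibly zero. Rescaling $\theta$ shows that the $\lambda_k(\theta)$ are the eigenvalues of $A(\theta)$. In particular, they are real for real $\theta$.

**Step 5: Commutation.** The conclusion now follows from the Motzkin–Taussky theorem [12]. We include a short proof. Choose a real $\theta^*$ at which distinct forms $\lambda_k$ take distinct values. Differentiating $\operatorname{tr}A(\theta^*+t\theta)^{p+1}$ at $t=0$ gives
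$$
\operatorname{tr}\big(A(\theta^*)^pA(\theta)\big)=\sum_k\lambda_k(\theta^*)^p\lambda_k(\theta),\qquad p\ge0.
$$
For real $\theta$, choose a real polynomial $\pi$ with $\pi(\lambda_k(\theta^*))=\lambda_k(\theta)$ for all $k$, and set $S=\pi(A(\theta^*))$. Then
$$\operatorname{tr}S^2=\operatorname{tr}(SA(\theta))=\operatorname{tr}A(\theta)^2=\sum_k\lambda_k(\theta)^2.$$
Hence $\|A(\theta)-S\|_F=0$. Every $A(\theta)$ is a polynomial in $A(\theta^*)$, so these matrices commute. ∎

*Proof of Corollary 1.* Suppose that $W(x)$ diagonalizes the family in (3). Set $\bar F(x,z)=W(x)^{-1}z$. With $x=\bar g_a(s)$, take
$$z\sim\mathcal N\big(W(x)\mu(s,a),\,W(x)\Sigma(s,a)W(x)^\top\big).\tag{8}$$
This is a product law, and it reproduces the kernel. Conversely, apply Theorem 1 with $\Phi=\bar F(x,\cdot)$ to the transition laws at the pairs $(\bar g_a^{-1}(x),a)$. ∎

## Appendix B: Proof of Theorem 2

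Put
$$
N=\frac{d(d-1)}2,\qquad \delta=(m-1)d-(m-2)N=\frac d2\big[2-(m-2)(d-3)\big].
$$
Parts (a), (b), and (c) correspond to $\delta<0$, $\delta>0$, and $\delta=0$.

Write $h_a=g_a\circ\bar g_a^{-1}$, so that $h_0=\mathrm{id}$. By V and Corollary 1, $\bar g$ is compatible exactly when
$$\{C_a(h_a(x))\}_a\ \text{ is jointly diagonalizable for every }x.\tag{9}$$
If the $h_a$ are smooth diffeomorphisms and the diagonalizer is smooth, then (8) is a Gaussian model satisfying V.

Let $\Theta^\circ\subset\Theta$ be the set on which $D_aD_{a'}^{-1}$ has distinct diagonal entries for all $a\ne a'$. Its complement is a finite union of hypersurfaces.

### Identification above the threshold

We use the following consequence of multijet transversality [13, Ch. II, Theorem 4.13].

- **F4.** Let $Z\subset\Theta^r$ be a finite union of submanifolds of codimension at least $c$. For a residual set of $\vartheta$, the $r$-tuples of distinct points with $(\vartheta(x_1),\dots,\vartheta(x_r))\in Z$ form a finite union of manifolds of dimension at most $rd-c$.

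Every semialgebraic set of codimension at least $c$ is such a union [17].

*Proof of (a).* Here $d\ge4$, so $N>d$. Fix a partition $\Pi$ of the actions into $r\ge2$ blocks, of which $k$ have more than one element. Let $b(a)$ be the block containing $a$. Let $Z_\Pi\subset(\Theta^\circ)^r$ consist of the tuples for which the matrices $C_a(\vartheta_{b(a)})$, $a\in\mathcal A$, are jointly diagonalizable. This set is semialgebraic. We claim that
$$\operatorname{codim}Z_\Pi\ge N(r+k-2).\tag{10}$$

Normalize the common diagonalizer $W$ to have unit rows, which leaves $2N$ parameters. Fix $W$ and all the diagonal matrices in the tuple. For each block $b$, consider $U=WB_b$.

- If the block is $\{a\}$, then $UD_aU^\top=\Lambda$ is diagonal. Thus $U=\Lambda^{1/2}OD_a^{-1/2}$ with $O$ orthogonal. These matrices form a set of dimension at most $d+N=d^2-N$.
- If the block contains $a\ne a'$, then $UD_aD_{a'}^{-1}U^{-1}$ is diagonal. Its eigenvalues are distinct, so $U$ is a scaled permutation matrix. These matrices form a set of dimension $d=d^2-2N$.

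The blocks together impose codimension at least $N(r+k)$. Allowing $W$ to vary recovers at most $2N$ dimensions. This proves (10).

By F4, for generic $\vartheta$, the tuples of distinct points mapped into $Z_\Pi$ form a set of dimension at most $rd-N(r+k-2)$. If $k=0$, then $r=m$ and this number is $d+\delta<d$. If $k\ge1$, it is at most
$$rd-N(r-1)=d-(r-1)(N-d)<d.$$
Project these tuples onto the point assigned to the block containing action $0$. The image is a countable union of compact null sets, and is therefore meager in $\mathbb R^d$.

Let $\mathcal E$ be the union of these images over all partitions, together with $\vartheta^{-1}(\Theta\setminus\Theta^\circ)$. The latter set is generically meager by F4 with $r=1$. Thus $\mathcal E$ is meager for generic $\vartheta$.

Now suppose that (9) holds. The $h_a$ are homeomorphisms, so for a dense set of $x$, none of the points $h_a(x)$ belongs to $\mathcal E$. For such an $x$, partition the actions according to equality of the points $h_a(x)$. If there were two or more blocks, (9) would place $h_0(x)$ in $\mathcal E$. Hence $h_a(x)=h_0(x)=x$ for all $a$. By continuity, $h_a=\mathrm{id}$ and $\bar g=g$. ∎

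### The linearized equations

Let $\operatorname{off}$ list the $N$ entries of a symmetric matrix above its diagonal. Our unknown is $w=(X,v_1,\dots,v_{m-1})$, where $X$ is a $d\times d$ matrix with zero diagonal and $v_a\in\mathbb R^d$. Set $v_0=0$ and define
$$
G(x,w)=\Big(\operatorname{off}\big[WC_a(x+v_a)W^\top\big]\Big)_{a=0}^{m-1},\qquad W=(I+X)B(x)^{-1}.\tag{11}
$$
There are $2N+(m-1)d$ unknowns and $mN$ equations, and the difference is $\delta$. We have $G(x,0)=0$ and
$$
\partial_wG(x,0)\,w=\big(L_a(X+Ev_a)\big)_a.\tag{12}
$$
Here $Ev$ is $B(x)^{-1}\partial_vB(x)$ with its diagonal set to zero, and
$$(L_aX)_{jk}=(D_a)_{kk}X_{jk}+(D_a)_{jj}X_{kj},\qquad j<k.$$

Suppose that $\vartheta(x)\in\Theta^\circ$. For each $j<k$, the linear forms $(L_aX)_{jk}$ in $(X_{jk},X_{kj})$ are then pairwise independent. In particular, $(L_a,L_{a'})$ is an isomorphism whenever $a\ne a'$. Call $x$ *regular* if $\vartheta(x)\in\Theta^\circ$ and (12) is surjective.

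**Lemma 1.** *If $\delta\ge0$, the origin is regular for a dense open set of noise fields.*

*Proof.* Openness is immediate. The value and first derivative of $\vartheta$ at the origin can be varied by small compactly supported perturbations. Surjectivity means that some minor, which is a polynomial in $E$, is nonzero. It therefore suffices to find one suitable $E$ for each point of $\Theta^\circ$.

A vector $(\xi_a)\in(\mathbb R^N)^m$ annihilates the range of (12) exactly when
$$\sum_aL_a^\top\xi_a=0,\qquad \xi_a\perp\operatorname{im}(L_aE)\quad(a\ge1).$$
By pairwise independence, the first equation implies:

> $(*)$ In each coordinate, if at most two of the $\xi_a$ are nonzero, then all are zero.

We choose $E$ so that these conditions force $\xi=0$. The following cases cover $\delta\ge0$.

- **$m=2$.** The conclusion follows from $(*)$ for every $E$.
- **$d\le3$.** Since $N\le d$, we can let $E$ map onto the strictly upper triangular matrices. Every $L_aE$ is then surjective. Thus $\xi_a=0$ for $a\ge1$, and $(*)$ gives $\xi_0=0$.
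- **$m=3$ and $d\in\{4,5\}$.** We can prescribe $L_1E$ and $L_2E$ independently. Since $N\le2d$, choose their ranges to be coordinate subspaces that together contain every coordinate axis. In each coordinate, $\xi_1$ or $\xi_2$ vanishes, so $(*)$ applies.
- **$m=d=4$.** Here $N=6$, and $L_3=\alpha L_1+\beta L_2$ for invertible diagonal matrices $\alpha,\beta$. Prescribe the columns
$$L_1E=[e_1,e_2,e_4,e_5],\qquad L_2E=[e_2,e_3,e_5,e_6].$$
Both $\xi_1$ and $\xi_2$ vanish in coordinate $2$, so all the $\xi_a$ do. The range of $L_3E$ contains $\alpha_1e_1+\beta_2e_2$ and $\alpha_2e_2+\beta_3e_3$. Hence $\xi_3$ vanishes in coordinates $1$ and $3$. Since $\xi_1$ vanishes in coordinate $1$ and $\xi_2$ in coordinate $3$, $(*)$ eliminates both coordinates. The same argument applies to coordinates $4,5,6$. ∎

### Counterexamples below and at the threshold

*Proof of (b).* By Lemma 1, we may assume that the origin is regular. Since $\delta>0$, the map (12) at the origin has a nonzero kernel vector $w^*$. At least one of its components $v_a^*$ is nonzero, because $(L_0,L_1)$ is injective.

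Apply the implicit function theorem on a complement of the kernel. Near $(x,t)=(0,0)$, it gives a smooth $w(x,t)$ with
$$G(x,w(x,t))=0,\qquad w(x,0)=0,\qquad\partial_tw(0,0)=w^*.$$
Let $\chi$ be a smooth bump function with small support and $\chi(0)=1$. Use the solution $w(x,\eta\chi(x))$, extended by zero, and set
$$h_a(x)=x+v_a(x,\eta\chi(x)).$$
For small $\eta>0$, the matrix $I+X$ is invertible and $\|Dh_a-I\|<1/2$ everywhere. Each $h_a$ is therefore a smooth diffeomorphism. These maps satisfy (9) with a smooth diagonalizer, and $h_a(0)\ne0$ for some $a$. ∎

*Proof of (c).* By Lemma 1, choose a noise field $\vartheta^1$ that is regular throughout a ball $U$. Compose
$$x\mapsto(e^{x_1}\cos x_2,\ e^{x_1}\sin x_2,\ x_3,\dots,x_d)$$
with a diffeomorphism from $\mathbb R^d$ onto $U$. This gives a local diffeomorphism $\iota$ with period $p=2\pi e_2$. The field $\vartheta^*=\vartheta^1\circ\iota$ is $p$-periodic and regular everywhere.

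For any field $\vartheta$, define $G_\vartheta^p$ as in (11), with $x+p+v_a$ in place of $x+v_a$ for $a\ge1$. Periodicity gives $G^p_{\vartheta^*}(x,0)=0$ for all $x$. Since $\delta=0$, the derivative $J(x)=\partial_wG^p_{\vartheta^*}(x,0)$ is invertible.

Choose a continuous $\rho:\mathbb R^d\to(0,1/2)$ so small that, for $\vartheta=\vartheta^*$ and $|w|\le\rho(x)$,
$$
\|I-J^{-1}\partial_wG^p_\vartheta\|<\tfrac12,\qquad
\|J^{-1}\partial_xG^p_\vartheta\|<\tfrac14,\qquad
|J^{-1}G^p_\vartheta(x,0)|<\tfrac12\rho(x).
$$
The conditions at $x$ involve only $\vartheta$ and its first derivatives within distance $|p|+1$ of $x$. They therefore hold throughout a Whitney neighborhood of $\vartheta^*$.

For $\vartheta$ in this neighborhood, $w\mapsto w-J^{-1}G^p_\vartheta(x,w)$ contracts the ball $|w|\le\rho(x)$ into its interior. Its unique fixed point $w(x)$ is smooth by the implicit function theorem, and $\|Dw\|<1/2$. For $a\ge1$, the maps $h_a(x)=x+p+v_a(x)$ are thus diffeomorphisms different from the identity. They satisfy (9) with the smooth invertible diagonalizer $(I+X(x))B(x)^{-1}$. ∎

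Residual sets meet every nonempty open set, so (b) and (c) each rule out generic identifiability.

## Appendix C: Proof of Theorem 3

*Proof.* First let $d\ge4$. For each $a$ in a countable dense subset of $\mathcal A$, choose five distinct actions that include $0$, $1$, and $a$. Since $3(d-3)>2$, Theorem 2(a) applies to these five actions.

Restricting a noise field to them is a continuous map. It is also open, because small changes in the five functions $\log D_a$ extend to all actions through fixed bump functions in $a$. Preimages of residual sets under this map are therefore residual. Intersecting these countably many preimages gives a residual set on which every compatible $\bar g$ agrees with $g$ at a dense set of actions. Continuity in $a$ gives $\bar g=g$.

For $d=1$, condition (3) always holds, so no model is identifiable.

For $d\in\{2,3\}$, fix an $N$-dimensional subspace $T\subset\mathbb R^d$. Consider the noise fields for which, at the origin, $D_0D_1^{-1}$ has distinct entries and $L_aE|_T$ is invertible for every $a$. This set is open because $\mathcal A$ is compact. It is nonempty because $E$ may map $T$ onto the strictly upper triangular matrices.

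For such a field and $(x,X)$ near $(0,0)$, the implicit function theorem gives a unique small $v_a(x,X)\in T$ with
$$\operatorname{off}[WC_a(x+v_a)W^\top]=0.$$
By compactness and local uniqueness, one neighborhood works for all $a$, and the solution is smooth in $(x,X,a)$. It satisfies $v_a(x,0)=0$.

The map $L_0$ is surjective and has a nonzero kernel vector $X^*$. There is therefore a smooth $X(x,t)$ solving $\operatorname{off}[WC_0(x)W^\top]=0$, with $X(x,0)=0$ and $\partial_tX(0,0)=X^*$. Along this solution, uniqueness gives $v_0=0$. Since $(L_0,L_1)$ is injective, $L_1X^*\ne0$, and hence $\partial_tv_1\ne0$ at $(0,0)$.

Substituting $t=\eta\chi(x)$ as in Theorem 2(b) gives a different compatible intervention that is smooth in $(s,a)$. ∎

## Appendix D: Proof of Theorem 4

*Proof.* Let $p_a(x,y)$ be the density of the next state $y$ at the pair $(\bar g_a^{-1}(x),a)$. We express these $m$ densities as positive mixtures of one family indexed by a scalar $t$.

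Let $\varphi$ be the standard normal density, put $\phi_a=2\pi a/m$, and define
$$
w_a(t)=\frac{e^{t\cos(t-\phi_a)}}{\sum_be^{t\cos(t-\phi_b)}},\qquad
S_{ab}(R)=\int w_a(t)w_b(t)\varphi(t-R)\,dt.
$$
For $a\ne b$,
$$
w_aw_b\le\min\Big\{\frac{w_a}{w_b},\frac{w_b}{w_a}\Big\}
\le\exp\Big(-2\sin\tfrac\pi m\;|t|\,\big|\sin\big(t-\tfrac{\phi_a+\phi_b}2\big)\big|\Big).
$$
The integral of this bound over any unit interval in $[R/2,\infty)$ is $O(1/R)$. Hence $S_{ab}(R)=O(1/R)$ as $R\to\infty$.

For $t\ge0$, we have $w_a(t)\ge1/m$ whenever $t$ is within $\pi/m$ of $\phi_a$ modulo $2\pi$. Thus $S_{aa}(R)\le1$ is bounded away from zero for $R\ge0$. It follows that $S(R)$ is invertible for large $R$, with
$$S(R)^{-1}=\operatorname{diag}\big(S_{aa}(R)^{-1}\big)+O(1/R).$$

For a large constant $K$, set
$$R(x,y)=K\sum_{a,b}\frac{p_a(x,y)}{p_b(x,y)},\qquad c(x,y)=S(R(x,y))^{-1}p(x,y).$$
For a constant $K_0$ depending only on $m$,
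$$c_a\ge p_a-K_0\frac{\max_bp_b}{R}\ge p_a-\frac{K_0}K\min_bp_b>0.$$
The function
$$k(x,t,y)=\varphi(t-R(x,y))\sum_bc_b(x,y)w_b(t)$$
is therefore smooth and positive, and it satisfies
$$\int w_a(t)k(x,t,y)\,dt=p_a(x,y).\tag{13}$$

We next check that integration in $y$ preserves smoothness. On compact sets of $(x,t)$, each derivative of $p_a$ is bounded by a polynomial in $|y|$ times $p_a$. The analogous bound holds for $R$. All derivatives of $S(R)^{-1}$ with respect to $R$ are bounded on $[K,\infty)$, and each $R^j|\varphi^{(i)}(t-R)|$ is bounded. Every derivative of $k$ is consequently bounded by a polynomial in $|y|$ times $\sum_ap_a$. This bound has locally uniform Gaussian decay, so all partial integrals of $k$ in the coordinates of $y$ are smooth.

Put $n(x,t)=\int k(x,t,y)\,dy$ and $q_a(t\mid x)=w_a(t)n(x,t)$. By (13), $q_a$ is a smooth positive probability density.

Let $\bar F(x,t,\cdot)$ be the increasing triangular map [4] carrying $\mathcal N(0,I_d)$ to the density $k(x,t,\cdot)/n(x,t)$. Its inverse consists of the successive conditional distribution functions, each composed with the normal quantile function. These are smooth and have positive derivative in the corresponding coordinate of $y$. Thus $\bar F$ is jointly smooth, and each $\bar F(x,t,\cdot)$ is a diffeomorphism of $\mathbb R^d$.

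Finally, given $(s,a)$, set $x=\bar g_a(s)$ and draw $t\sim q_a(\cdot\mid x)$ independently of $z\sim\mathcal N(0,I_d)$. These $d+1$ latent coordinates are independent. By (13), $\bar F(x,t,z)$ has density $p_a(x,\cdot)$, as required. ∎

## References

[1] Z. Liang, J. Qiao, R. Cai, W. Chen, and Z. Hao, "IADD-TR: Intervention-aware dynamics decoupling with targeted regularization for model-based reinforcement learning," arXiv:2608.10634, 2026.

[2] X. Zhang, Y. Guan, B. Zhang, H. Li, Y.-Q. Zhang, and S. E. Li, "On the identifiability of controlled world models," arXiv:2607.22430, 2026.

[3] A. Hyvärinen and P. Pajunen, "Nonlinear independent component analysis: Existence and uniqueness results," *Neural Networks*, vol. 12, 1999.

[4] M. Rosenblatt, "Remarks on a multivariate transformation," *Ann. Math. Statist.*, vol. 23, 1952.

[5] A. Hyvärinen, H. Sasaki, and R. E. Turner, "Nonlinear ICA using auxiliary variables and generalized contrastive learning," in *AISTATS*, 2019.

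[6] F. Montagna and F. Locatello, "Causal learning with the invariance principle," arXiv:2605.13589, 2026.

[7] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[8] R. Rigobon, "Identification through heteroskedasticity," *Rev. Econ. Stat.*, vol. 85, 2003.

[9] Yu. V. Linnik and I. V. Ostrovskii, *Decomposition of Random Variables and Vectors*. AMS, 1977.

[10] P. Lévy, "The arithmetical character of the Wishart distribution," *Proc. Cambridge Philos. Soc.*, vol. 44, 1948.

[11] M. F. Driscoll and W. R. Gundberg, "A history of the development of Craig's theorem," *Amer. Statist.*, vol. 40, 1986.

[12] T. S. Motzkin and O. Taussky, "Pairs of matrices with property L," *Trans. Amer. Math. Soc.*, vol. 73, 1952.

[13] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*. Springer, 1973.

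[14] S. Bochner, "A theorem on analytic continuation of functions in several variables," *Ann. of Math.*, vol. 39, 1938.

[15] J. Kajiwara and E. Sakai, "Generalization of Levi–Oka's theorem concerning meromorphic functions," *Nagoya Math. J.*, vol. 29, 1967.

[16] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*. Springer, 1976.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
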